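# Optimism does not guarantee last iterate convergence: Follow-the-Regularized-Leader in constrained convex-concave games

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Follow-the-Regularized-Leader (OFTRL) is a standard no-regret method for zero-sum games. With the entropy on simplices, its last iterate was shown to converge in convex-concave games, locally by Lei, Nagarajan, Panageas and Wang, and globally by Orabona. We show that optimism alone does not give this property. We construct one finite-dimensional bilinear game over compact convex sets in which OFTRL with the Euclidean regularizer has duality gap bounded away from zero **at every round and for every stepsize in $(0,1]$**.

On polytopes, in contrast, we prove global last iterate convergence for every Hölder continuous strongly convex regularizer. On simplices, a separable regularizer gives convergence in all smooth convex-concave games if and only if it is finite on the boundary. For the log-barrier, even the duality gap can fail to vanish.

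## 1 Introduction

A convex-concave zero-sum game is a problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),$$
where $\mathcal X,\mathcal Y$ are compact convex sets and $f$ is convex in $x$ and concave in $y$. The minimax theorem provides an equilibrium. A basic question is whether players who run a no-regret algorithm end up playing one.

We study this question for OFTRL [12, 13]. Each player minimizes a regularized sum of the past linearized losses, with the most recent loss counted twice. With the entropy on a simplex, this is Optimistic Multiplicative Weights Update (OMWU).

### 1.1 Average and Last Iterate Convergence

For a bounded strongly convex regularizer and a small constant stepsize, the time average of OFTRL has duality gap $O(1/t)$ on any compact convex domain [12, 13].

Results on the last iterate have concentrated on the entropy. OMWU converges in matrix games with a unique equilibrium [6, 15]. Lei et al. [9], addressing a question of [13], studied local convergence near nondegenerate equilibria of convex-concave games. Orabona [10] proved global convergence without nondegeneracy.

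Optimistic Gradient Descent/Ascent (OGDA), which projects after each step, converges on every compact convex domain [11], with gap $O(1/\sqrt t)$ [5]. Euclidean OFTRL instead projects the cumulative gradient. Hsieh et al. [8, Section 4.1] point out that their last iterate arguments do not extend to OFTRL.

The closest negative results are the following two. Cai et al. [4] show that OFTRL has no game-independent rate, using a different $2\times2$ game for each time horizon. Anagnostides et al. [1] show that continuous-time Euclidean FTRL can fail to approach stationarity for a *nonconvex* objective. Neither gives a fixed convex-concave game in which OFTRL fails to converge.

### 1.2 Main Results

**Theorem 1.1 (Non-convergence of OFTRL).** *There are finite-dimensional compact convex sets $\mathcal X,\mathcal Y$, a matrix $A$ of spectral norm one, and $c>0$ with the following property. In the game $f(x,y)=x^\top Ay$, OFTRL with regularizers $\frac12\|\cdot\|_2^2$ satisfies*
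$$\operatorname{Gap}(x^t,y^t)\ge c\qquad\text{for every stepsize }\eta\in(0,1]\text{ and every }t\ge0 .$$

Thus neither tuning the stepsize to the game nor selecting the best iterate helps. On the same game, for small $\eta$, both the time average of OFTRL and the last iterate of OGDA have vanishing gap.

Such an example cannot be built on polytopes.

**Theorem 1.2 (Convergence on polytopes).** *Let $\mathcal X,\mathcal Y$ be polytopes, and let $f$ be convex-concave with $L$-Lipschitz gradient. Suppose the joint regularizer is $1$-strongly convex and Hölder continuous, or more generally admissible (Definition 2.1). If $0<\eta L\le1/3$, then OFTRL converges to an equilibrium.*

This extends [10] to Euclidean, Tsallis and nonseparable regularizers, and to all polytopes. The proof applies unchanged to monotone games with any number of players. For separable regularizers on simplices we obtain an exact criterion.

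**Theorem 1.3 (Separable regularizers).** *Let $\theta$ be strongly convex and continuously differentiable on $(0,1]$, and put $\theta(0)=\theta(0^+)$. Let both players use the regularizer $\sum_i\theta(x_i)$ on simplices.*

1. *If $\theta(0)<\infty$, then OFTRL converges to an equilibrium in every smooth convex-concave game, for all sufficiently small $\eta$.*
2. *If $\theta(0)=\infty$, there is a $C^2$ convex-concave game in which the iterates fail to converge for every $\eta\in(0,1]$.*
3. *If $\theta=-\log$, there is a $C^2$ convex-concave game in which $\limsup_t\operatorname{Gap}(x^t,y^t)\ge1/4$ for every $\eta\in(0,1]$.*

### 1.3 Structure and Technical Overview

**Section 2** defines the algorithm and the admissible regularizers.

**Section 3** proves Theorem 1.1. We regard the minimizer's strategy as the velocity of a particle, and the maximizer's strategy as a force on it. Mechanical interpretations of learning in games appear in [2], and a related connection with momentum methods appears in [14].

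Optimism damps oscillations, but the total damping can be small if the oscillations slow down quickly enough. Slowing a single oscillator gradually would drain its energy. We therefore pass the entire velocity, in one collision, to a slower oscillator in another coordinate. The period of each oscillator is almost independent of its amplitude, so one collision schedule works for all stepsizes. Weak springs bring used coordinates almost to rest. This lets us reuse them and keeps the dimension finite.

**Section 4** proves Theorem 1.2. As in [10], we control the weight on improving actions near a cluster point. We replace the entropy-specific estimate by one that uses only the local conical shape of a polytope and admissibility.

**Section 5** proves Theorem 1.3. Barriers leave a nonsummable amount of probability on bad actions, which we use to drive a perpetual oscillation. Nonconvergent central paths and mirror descent trajectories were constructed in [7, 3]. Actions that are bad on average but intermittently profitable are also used in [1].

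**Notation.** $\Delta_n$ is the probability simplex, $\Pi_S$ is Euclidean projection onto $S$, and $a_+=\max(a,0)$. Auxiliary symbols are local to their section.

## 2 Preliminaries

### 2.1 Equilibria and the Duality Gap

Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$. The operator $F$ is monotone: $\langle F(z)-F(z'),z-z'\rangle\ge0$. The game is *smooth* if $\|F(z)-F(z')\|_*\le L\|z-z'\|$ for some $L$.

A point $z^*$ is an equilibrium exactly when $\langle F(z^*),z-z^*\rangle\ge0$ for all $z\in\mathcal Z$. Equivalently, it is a zero of
$$\operatorname{Gap}(x,y)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y).$$

### 2.2 Optimistic Follow-the-Regularized-Leader

Let $h(z)=h_1(x)+h_2(y)$ be the joint regularizer, and let $Q(Y)=\arg\max_{z\in\mathcal Z}\{\langle Y,z\rangle-h(z)\}$. With $F^t=F(z^t)$ and $F^{-1}=0$, OFTRL is
$$Y^t=-\eta\sum_{0\le j<t}F^j,\qquad \widehat Y^t=Y^t-\eta F^{t-1},\qquad z^t=Q(\widehat Y^t).$$
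We set $h=\infty$ outside $\mathcal Z$, so that $\widehat Y^t\in\partial h(z^t)$. For the Euclidean regularizer, $Q=\Pi_{\mathcal Z}$.

### 2.3 Regularizers near the Boundary

**Definition 2.1.** A continuous convex function $h:\mathcal Z\to\mathbb R$ is *admissible* if, for every vector $q$, there is a nonincreasing integrable function $k_q:(0,1]\to[0,\infty)$ such that
$$\langle Y,q\rangle\ge-k_q(\lambda)\qquad\text{whenever }Y\in\partial h(z),\ \ z-\lambda q\in\mathcal Z,\ \ 0<\lambda\le1 .$$

**Remark 2.2.** Hölder continuous convex functions are admissible, because $\langle Y,q\rangle\ge(h(z)-h(z-\lambda q))/\lambda$.

The regularizers of Theorem 1.3 with $\theta(0)<\infty$ are also admissible. Taking the derivative of $h$ at $z$ in direction $-q$ gives
$$\langle Y,q\rangle\ge\sum_{q_i>0}q_i\,\theta'(\min\{\lambda q_i,1\})+\sum_{q_i<0}q_i\,\theta'(1).$$
The right side is nondecreasing and integrable in $\lambda$.

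## 3 Non-convergence of Euclidean OFTRL

The construction has one large parameter $N_0$, and we put $T_0=N_0^{240}$. In this section, constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $N_0\to\infty$, uniformly in time, in all indices, and in $\eta\in(0,1]$. At the end we fix $N_0$ sufficiently large.

### 3.1 Dynamical System of OFTRL

Let $m=3000$. The minimizer chooses $u$ in the ball of radius $4$ around a unit vector $u^\circ\in\mathbb R^{2m}$. The maximizer chooses
$$(p,s,c,e)\in\mathcal W\subset\mathbb R^{2m}\times\mathbb R^3,\qquad (p_i,s_i,c_i)\in\mathcal S_i\subset\mathbb R^3\quad(1\le i\le2m).$$
These compact convex sets are specified below. The payoff is
$$f=\langle u,P\rangle+s+\sum_is_i,\qquad P=p+(p_1,\dots,p_{2m}).$$
The regularizers are half the squared distances to $u^\circ$, $(0,T_0,1,0)$ and $(0,T_0,1)$, respectively.

To put this in standard form, translate each center to the origin and append a constant coordinate $1$ to the minimizer's strategy. The payoff becomes bilinear up to an additive constant, and the regularizers become $\frac12\|\cdot\|_2^2$. We work in the untranslated coordinates.

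Associate round $t$ with the time interval $[\tau_t,\tau_{t+1})$, where $\tau_t=T_0+\eta t$. Define a $C^1$ curve $q$ by
$$q(T_0)=0,\qquad q'(T_0)=u^\circ,\qquad q''=-P^t\ \text{ on }(\tau_t,\tau_{t+1}).$$
We call $-P^t$ the *force*. As long as $\|q'\|\le2$ and $\|P^t\|\le1$, the ball constraint does not affect the update, and
$$u^t=q'(\tau_t)-\eta P^{t-1}.\tag{1}$$
Put $U^t=\eta(\sum_{j<t}u^j+u^{t-1})$, where terms with index $-1$ are zero. Then
$$U^t-q(\tau_t)=\eta u^{t-1}+\eta^2\sum_{j<t}\left(\tfrac12P^j-P^{j-1}\right)=O(1),$$
since $\eta\sum_{j<t}P^j=u^\circ-q'(\tau_t)$. Consequently the maximizer plays
$$\Pi_{\mathcal W}(U^t,\hat\tau_t,1,0)\quad\text{and}\quad\Pi_{\mathcal S_i}(U^t_i,\hat\tau_t,1),\qquad U^t=q(\tau)+O(1),\quad\hat\tau_t=\tau+O(1),\tag{2}$$
where $\tau$ is any moment of round $t$.

### 3.2 Walls and Springs

A *wall* is a tuple $w=(\nu,\beta,D,r,e)$ with
$$1\le\|\nu\|\le2,\qquad0<\beta\le1,\qquad D\ge0,\qquad r\ge D^2+5,\qquad e\in\{0,2\}.$$
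It is *hard* if $e=0$ and *soft* if $e=2$. Its *depth* and its *vertex* are
$$\rho_w(\tau)=\langle\nu,q(\tau)\rangle-\beta\tau-D,\qquad v_w=(\nu/r,\,-\beta/r,\,-D/r,\,e).$$
The set $\mathcal W$ will be the closed convex hull of $0$ and countably many vertices. Fix a sufficiently large absolute constant $K$, and call a wall *remote* when its depth is at most $-K$.

**Lemma 3.1 (Force of a wall).** *Let $\tau$ be a moment of round $t$, and put $Z=(U^t,\hat\tau_t,1,0)$. Write the projection of $Z$ onto the segment $[0,v_w]$ as $\lambda v_w$. Its force $-\lambda\nu/r$ satisfies:*

- *$\lambda=0$ if $w$ is remote at $\tau$;*
- *$\lambda=1$ if $w$ is hard and $\rho_w(\tau)\ge K$;*
- *$\lambda/r=(\rho_w(\tau)_++O(1))/(2r)^2$ if $w$ is soft and $\rho_w(\tau)\le3r$.*

*If all other walls are remote at $\tau$, then $\Pi_{\mathcal W}Z=\lambda v_w$.*

*Proof.* The number $\lambda$ is $\langle Z,v_w\rangle/\|v_w\|^2$ truncated to $[0,1]$. By (2), $r\langle Z,v_w\rangle=\rho_w(\tau)+O(1)$. Also $0<r\|v_w\|^2-re^2\le1$. This gives the three assertions.

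Let $w'$ be another wall, with parameter $r'$. The last two coordinates contribute nonnegatively to $\langle v_w,v_{w'}\rangle$. So if $w'$ is remote,
$$r'\langle Z-\lambda v_w,v_{w'}\rangle\le\rho_{w'}(\tau)+O(1)\le0 .$$
Moreover $\langle Z-\lambda v_w,\lambda v_w\rangle\ge0$. Hence $\langle Z-\lambda v_w,\xi-\lambda v_w\rangle\le0$ for every generator $\xi$ of $\mathcal W$, which characterizes the projection. ∎

**Lemma 3.2 (Reflection).** *Suppose the depth of a hard wall reaches $-K$ at time $\tau$ with derivative $\sigma\in[1/2,2]$, where $1/r+r/\tau=o(1)$. Suppose this wall acts as in Lemma 3.1 and all other forces are $O(1/\tau)$. Then its depth returns to $-K$ within time $O(r)$, and $q'$ changes by*
$$-2\sigma\nu/\|\nu\|^2+O(1/r+r/\tau).$$
*The total impulse of the wall is a bounded multiple of $\nu$.*

*Proof.* Each crossing of the layer $|\rho_w|\le K$ takes time $O(1)$ and changes $\rho_w'$ by $O(1/r)$. Beyond the layer, $\rho_w''=-(1+O(r/\tau))\|\nu\|^2/r$. The depth therefore returns to $-K$ in time $O(r)$, with derivative $-\sigma+O(1/r+r/\tau)$. The wall's impulse is parallel to $\nu$, and the other forces contribute $O(r/\tau)$. ∎

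The next lemma constructs a weak spring that pulls one coordinate toward a prescribed curve $\zeta$.

**Lemma 3.3 (Force of a spring).** *Let $\mu\in\{1/20,1/500\}$. Let $\zeta$ be a $C^4$ function with $\zeta^{(j)}(\tau)=O(\tau^{1-\mu-j})$ for $0\le j\le4$. There is a compact convex set $\mathcal S_i$, independent of $\eta$, which contains $0$, has $s_i\le0$ throughout, and has the following property. Put $\psi=q_i-\zeta$. Whenever $|q_i(\tau)|\le\tau^{1-0.9\mu}$, the force is $O(1/\tau)$ and satisfies*
$$-p_i=\zeta''-\frac{2\psi}{9\tau^2}+O\!\left(\tau^{-2-\mu}|\psi|+\tau^{-2}\right)+O(\tau^{-1-2\mu}).\tag{3}$$
*The last term is absent if $\zeta$ vanishes on $[\tau/2,2\tau]$.*

*Proof.* Put $\varphi=\zeta''+2\zeta/(9\tau^2)$. On the convex set $\Omega=\{(U,\tau):\tau\ge T_0/2,\ |U|\le\tau^{1-3\mu/4}\}$ define
$$\Phi(U,\tau)=\tau^{-\mu}+\frac{U^2}{9\tau^2}-\varphi(\tau)U .$$
Then
$$\Phi_{UU}=\frac2{9\tau^2},\qquad\Phi_{U\tau}=O(\tau^{-2-3\mu/4}),\qquad\Phi_{\tau\tau}=(\mu+\mu^2+o(1))\tau^{-2-\mu}.$$
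The Hessian is positive definite, so $\Phi$ is convex. Also $\Phi_\tau<0$ and $\nabla\Phi=O(1/\tau)$.

For $\omega\in\Omega$, let $\ell(\omega)=\Phi(\omega)-\langle\nabla\Phi(\omega),\omega\rangle$, which is $O(\tau^{-\mu})$. Let $\mathcal S_i$ be the closed convex hull of the points $\xi(\omega)=(\nabla\Phi(\omega),\ell(\omega))$. They tend to $0$ as $\tau\to\infty$. By convexity of $\Phi$, the point $\xi(\omega)$ maximizes $\langle(\omega,1),\cdot\rangle$ on $\mathcal S_i$. Hence
$$\Pi_{\mathcal S_i}\big(\xi(\omega)+\lambda(\omega,1)\big)=\xi(\omega)\qquad(\lambda\ge0).$$

Write $(U,\hat\tau)=(U_i^t,\hat\tau_t)$. The rectangle $[-2|U|-1,2|U|+1]\times[\hat\tau/2,2\hat\tau]$ lies in $\Omega$. It is mapped into itself by
$$\omega\mapsto\frac{(U,\hat\tau)-\nabla\Phi(\omega)}{1-\ell(\omega)}.$$
Brouwer's theorem gives a fixed point $\omega=(\tilde U,\tilde\tau)$, and then $\Pi_{\mathcal S_i}(U,\hat\tau,1)=\xi(\omega)$. By (2),
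$$\tilde U=(1+O(\tau^{-\mu}))q_i(\tau)+O(1),\qquad\tilde\tau=(1+O(\tau^{-\mu}))\tau .$$
Substituting into $p_i=2\tilde U/(9\tilde\tau^2)-\varphi(\tilde\tau)$ gives (3). ∎

Let $J$ be the sum of the last error term in (3) and the wall force on coordinate $i$. The equation $\psi''+2\psi/(9\tau^2)=0$ has solutions $\tau^{1/3}$ and $\tau^{2/3}$. Its response to a unit impulse at time $x$ is $3x[(\tau/x)^{2/3}-(\tau/x)^{1/3}]$. Since $\tau^{-1-\mu}$ is integrable, variation of constants and Grönwall's inequality give, for $\tau\ge\sigma\ge T_0$,
$$|\psi(\tau)|+\tau|\psi'(\tau)|\le O(\tau^{2/3})\left(\frac{1+|\psi(\sigma)|+\sigma|\psi'(\sigma)|}{\sigma^{2/3}}+\int_\sigma^\tau x^{1/3}|J(x)|\,dx\right).\tag{4}$$

### 3.3 The Game

Define
$$N_{k+1}=N_k^{1.002},\qquad R_k=N_k^{239},\qquad r_k=N_k^{192},\qquad D_k=N_k^{90},\qquad b_k=N_k^{-43}.$$
A *schedule* is a sequence $T_k\in[N_k^{240},2N_k^{240}]$ such that $T_k-T_{k-1}$ is an integer multiple of $\pi R_k$ for every $k\ge1$. Fix a schedule. Comparing exponents gives
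$$R_{k-1}=o(R_k),\qquad R_k\le N_k^{-1/2}T_{k-1},\qquad r_k=o(b_kT_{k-1}),\qquad N_{k+m-1}\ge N_k^{300}.\tag{5}$$
We measure errors by $E_k(\tau)=N_k^{-48}\tau+N_k\tau^{2/3}$. Since $b_k\tau+D_k\ge(b_k\tau)^{2/3}D_k^{1/3}=N_k^{4/3}\tau^{2/3}$,
$$E_k(\tau)=o(b_k\tau+D_k)\ \text{ for all }\tau,\qquad E_k(\tau)=O(r_k)\ \text{ for }\tau\le2T_k.\tag{6}$$

Call the coordinates of $q$ the *heights* $a_1,\dots,a_m$ and the *clocks* $g_1,\dots,g_m$. Their indices are read modulo $m$. Let $u^\circ$ be the unit vector in direction $a_1$. For every $k\ge1$, include the following three walls in $\mathcal W$.

| Wall | Depth | Type | Parameter $r$ |
|---|---|---|---|
| ceiling $k$ | $a_k-b_k\tau-D_k$ | soft | $R_k/2$ |
| floor $k$ | $-a_k-b_k\tau-D_k$ | hard | $r_k$ |
| paddle $k$ | $-a_k-a_{k+1}+H_k$ | hard | $r_k$ |

Here
$$H_k(\tau)=N_k^{-24}g_k(\tau)-N_k^{-36}\tau-D_k .$$

Each height has a spring with $\mu=1/500$ and $\zeta=0$.

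The clock springs put paddle $k$ in position during $I_k=[T_k-R_k,T_k+R_k]$. Fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ with $\chi(x)=1-x^5$ near $0$ and $\chi(x)=0$ for $x\ge1/4$. Put
$$\zeta_k(\tau)=N_k^{-12}\,\tau\,\chi\big(\operatorname{dist}(\tau,I_k)/T_k\big).$$
This is a $C^4$ function supported in $[T_k/2,2T_k]$. Clock $i$ has a spring with $\mu=1/20$ and $\zeta=\sum_{k\equiv i}\zeta_k$. The derivative bounds in Lemma 3.3 hold because $N_k^{-12}=O(T_k^{-1/20})$.

The game does not depend on $\eta$.

### 3.4 Trajectory Analysis

**Proposition 3.4.** *For every $\eta\in(0,1]$, identity (1) holds at all rounds and $P^t=o(1)$. For every $k\ge1$, we have $|a_k'(\tau)|\ge0.3$ in each of the following cases:*

- *(a) $\tau\in[T_{k-1},T_k]$, and $(\tau-T_{k-1})/R_k$ is at distance at least $\pi/10$ from $\frac\pi2\mathbb Z$;*
- *(b) $\pi R_{k-1}/10\le\tau-T_{k-1}\le2\pi R_k/5$.*

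*Proof.* We first analyze an auxiliary process. All springs act, but $\mathcal W$ is replaced by the segment of one designated wall. We then show that all other walls are remote. By Lemma 3.1 and induction on the round, the auxiliary process is then OFTRL itself.

*Phase $k$* alternates between *flights*, when ceiling $k$ is designated, and *bounces*, when floor $k$ is designated. A bounce starts when the floor's depth rises to $-K$ and ends when it returns to $-K$.

The phase ends at the first moment in $I_k$ at which paddle $k$ has depth at least $-K$. The paddle is then designated until its depth returns to $-K$. We call this interval *transfer $k$*, and phase $k+1$ follows it. Both walls will be remote at each change of designation, so the wall force in that round is unambiguously zero.

We work up to the first possible violation of $\|q'\|\le2$ or of the hypotheses $|q_i|\le\tau^{1-0.9\mu}$. The estimates below give $\|q'\|\le1+o(1)$ and $q_i=O(\tau^{1-\mu})$, so no violation occurs. All forces are $o(1)$.

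We show inductively that phase $k$ starts within $R_{k-1}$ of $T_{k-1}$, with $a_k=O(r_{k-1})$ and with $a_k'=v_k=1+o(1)$. This holds for $k=1$.

**Step 1: Flights and bounces.** Consider a flight of phase $k$ that starts at time $\sigma$, with $a_k=O(b_kT_k)$ and upward speed $v\in[0.9,1.1]$. Put $\varepsilon=N_k^{-42}+R_k^2/\sigma^2$. During the flight, as long as $a_k\le3R_k/2$, Lemmas 3.1 and 3.3 give
$$a_k''=-a_k/R_k^2+O(\varepsilon/R_k).$$
Hence, for $\tau-\sigma\le4R_k$ and until the flight ends,
$$a_k=vR_k\sin\frac{\tau-\sigma}{R_k}+O(\varepsilon R_k),\qquad a_k'=v\cos\frac{\tau-\sigma}{R_k}+O(\varepsilon).\tag{7}$$
In particular, the bound $a_k\le3R_k/2$ is preserved.

Unless the transfer intervenes, the floor is reached at time $\sigma+\pi R_k+O(\varepsilon R_k)$. By Lemma 3.2 and (5), the bounce takes time $O(r_k)$ and changes the speed by $O(b_k)$. The next flight therefore starts at time $\sigma+\pi R_k+O(\varepsilon R_k)$, with speed $v+O(\varepsilon)$.

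Over $O(N_k)$ flights the errors sum to
$$\sum\varepsilon=O(N_k^{-41}+R_k/T_{k-1})=O(N_k^{-1/2}).$$
Thus the flights start at times $T_{k-1}+j\pi R_k+o(R_k)$, with speeds $v_k+O(N_k^{-1/2})$. Throughout the phase, $-2b_k\tau\le a_k\le2R_k$.

**Step 2: Idle heights.** Before its first use, a height satisfies $|a|+\tau|a'|=O(\tau^{2/3})$ by (4). Step 4 will show that transfer $j$ leaves $a_j=O(r_j)$ and $a_j'=O(N_j^{-48})$. From then until that coordinate is used again, (4) gives
$$|a_j|+\tau|a_j'|=O\big(r_j(\tau/T_j)^{2/3}\big).$$
All earlier uses of coordinate $a_{k+1}$ ended by time $2N_k$, by (5). Therefore
$$|a_{k+1}|+\tau|a_{k+1}'|=O(N_k\tau^{2/3})\qquad\text{before transfer }k.\tag{8}$$
This uses only transfers that precede transfer $k$.

During a later use $j\ge k+m$ of coordinate $a_k$, its size is $O(R_j)=O(N_j^{-1/2}\tau)=O(N_k^{-48}\tau)$. Once the induction is complete, we therefore also have
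$$a_k=O(E_k(\tau))\qquad\text{before transfer }k-1\text{ and after transfer }k.\tag{9}$$

**Step 3: Clocks.** For a clock, the term $J$ in (4) is supported in the intervals $[T_j/4,4T_j]$ whose index $j$ belongs to that clock. On each such interval, $\int|J|=O(N_j^{-24})$. Indeed, the error in (3) contributes $O(T_j^{-1/10})$, and paddle $j$ contributes $O(N_j^{-24})$ by Lemma 3.2.

Apply (4) from time $T_0$, and use (5) to bound the terms with $j\ne k$. This gives
$$|g_k-\zeta_k|+\tau|g_k'-\zeta_k'|=O(N_k^{-24}\tau+N_k\tau^{2/3}).$$
Up to any given time, this bound uses only transfers that have already begun. It follows that
$$H_k(\tau)=-N_k^{-36}\tau\left[1-\chi\big(\operatorname{dist}(\tau,I_k)/T_k\big)\right]-D_k+O(E_k(\tau)),\tag{10}$$
and that $H_k'=o(1)$. On $I_k$ we have the sharper bounds
$$H_k=O(r_k),\qquad H_k'=O(N_k^{-48}).\tag{11}$$
If $|\tau-T_k|\ge2R_k$, the bracket in (10) is at least $N_k^{-5}/32$. By (6),
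$$H_k(\tau)\le-5b_k\tau-D_k/2\qquad\text{for }|\tau-T_k|\ge2R_k.\tag{12}$$

**Step 4: The transfer.** By Step 1 and the definition of a schedule, a flight starts at $T_k-\pi R_k+o(R_k)$. By (7), $a_k\ge R_k/2$ on $[T_k-2R_k,T_k-R_k]$. So paddle $k$ is remote there, by (8) and (10).

On $I_k$, (8) and (11) show that the paddle's depth is $-a_k+O(r_k)$. The transfer therefore begins during the descent of this flight, when $a_k=O(r_k)$. Since $r_k=o(b_kT_k)$, the ceiling is already remote and the floor has not been reached. The time is $T_k+o(R_k)$, and $a_k'=-v$ with $v=v_k+O(N_k^{-1/2})$.

The derivative of the paddle's depth is $v+O(N_k^{-48})$, and its normal has squared norm $2+N_k^{-48}$. By Lemma 3.2, the transfer takes time $O(r_k)$ and ends with
$$a_k'=O(N_k^{-48}),\qquad a_{k+1}'=v+O(N_k^{-48}).$$
Both heights remain $O(r_k)$ during the transfer.

Thus $v_{k+1}=v_k+O(N_k^{-1/2})$. Since $\sum_kN_k^{-1/2}=o(1)$, the induction closes. The implied constants do not grow with $k$, because the inherited error in (8) is only $O(N_k^{161})=o(r_k)$ at the transfer.

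**Step 5: All other walls are remote.** During phase $k$, the floor is remote in flights and the ceiling is remote in bounces. Outside phase $k$, we have $|a_k|=o(b_k\tau+D_k)$, by (5), (6), (9) and Step 4. So both walls are remote then.

For paddle $k$, these bounds, Step 1 and (8) show that at all times
$$a_k\ge-2b_k\tau-o(D_k),\qquad a_{k+1}\ge-2b_k\tau-o(D_k).$$
By (12), the paddle is remote whenever $|\tau-T_k|\ge2R_k$. Step 4 covers the interval from $T_k-2R_k$ to the transfer.

From the end of the transfer until $T_k+2R_k$, we have $a_{k+1}'=1+o(1)$, because $R_k=o(R_{k+1})$. Also $a_k'=o(1)$ and $H_k'=o(1)$. The paddle's depth therefore decreases from $-K$ throughout this interval.

Hence the auxiliary process is OFTRL. In cases (a) and (b), the time $\tau$ belongs to a flight of phase $k$, and (7) gives $|a_k'(\tau)|\ge\sin(\pi/10)-o(1)>0.3$. ∎

### 3.5 Proof of Theorem 1.1

We first convert speed into duality gap. The strategy $u=0$ is feasible, and the payoff at $u=0$ is nonpositive for every strategy of the maximizer. So the gap is at least the maximizer's best payoff against $u^t$.

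Suppose $|a_k'(\tau_t)|\ge0.3$. By (1), the corresponding coordinate of $u^t$ has absolute value at least $1/4$. Let $j\in\{1,\dots,m\}$ be congruent to $k$. The maximizer can choose the vertex of floor $j$ or ceiling $j$, and $0$ in every spring set. This earns at least $(1/4-b_j)/R_j\ge1/(5R_m)$.

Now take two copies of the game, with schedules $T_k$ and $\widetilde T_k$ that have the same initial time $T_0$. By (5), we can choose them so that
$$0\le T_k-N_k^{240}\le\pi R_k,\qquad|\widetilde T_k-T_k-\pi R_{k+1}/4|\le\pi R_k\qquad(k\ge1).$$
We claim that Proposition 3.4 applies to at least one copy at every time $\tau\ge2T_1$. Choose $k\ge2$ with
$$T_{k-1}+\pi R_{k-1}/10\le\tau\le T_k+\pi R_k/10,$$
and put $\phi=(\tau-T_{k-1})/R_k$.

- If $\phi\le2\pi/5$, case (b) applies to the first copy.
- If $\phi>2\pi/5$ and $\operatorname{dist}(\phi,\frac\pi2\mathbb Z)>\pi/10$, then $\tau<T_k$, and case (a) applies to the first copy.
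- Otherwise $\tau\in[\widetilde T_{k-1},\widetilde T_k]$ and $(\tau-\widetilde T_{k-1})/R_k=\phi-\pi/4+o(1)$. So case (a) applies to the second copy.

To cover earlier times, add a third game with $x\in[0,1]$, $y=1$ and payoff $-xy/(8T_1)$. While $\tau_t\le2T_1$, its iterate satisfies $x^t\le\eta(t+1)/(8T_1)\le1/2$. Its gap is then at least $1/(16T_1)$.

Take the product of the three games, with the payoffs added. Euclidean OFTRL runs independently in the factors, and their gaps add. The total gap is therefore bounded below uniformly in $t$ and $\eta\in(0,1]$.

The resulting matrix has norm at least one. Dividing by this norm rescales the gap and replaces $\eta$ by an effective stepsize that is still in $(0,1]$. This proves Theorem 1.1. ∎

## 4 Last Iterate Convergence on Polytopes

Assume the hypotheses of Theorem 1.2, with smoothness and strong convexity measured in the same norm. Put $w^t=Q(Y^t)$. For $a\in\mathcal Z$, define the Fenchel coupling
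$$\mathcal E(a,Y)=h(a)+h^*(Y)-\langle Y,a\rangle\ \ge\ \tfrac12\|a-Q(Y)\|^2 .$$
We begin with the standard energy estimate for optimistic methods; compare [12, 13, 8].

**Lemma 4.1.** *We have $z^t-w^t\to0$ and $z^{t+1}-z^t\to0$. There is a summable sequence $\varepsilon_t\ge0$ such that, for all $a\in\mathcal Z$,*
$$\mathcal E(a,Y^{t+1})\le\mathcal E(a,Y^t)-\eta\langle F(a),z^t-a\rangle+\varepsilon_t.\tag{13}$$

*Proof.* Strong convexity, applied at the maximizers $z^t$ and $w^t$, gives
$$h^*(Y^{t+1})\le h^*(Y^t)-\eta\langle F^t,z^t\rangle+\eta\langle F^t-F^{t-1},z^t-w^{t+1}\rangle-\tfrac12\delta_t,$$
where $\delta_t=\|z^t-w^t\|^2+\|z^t-w^{t+1}\|^2$. Put $\varepsilon_t=\eta^2\|F^t-F^{t-1}\|_*^2$. Young's inequality and monotonicity give (13) with an additional term $-\delta_t/4$ on the right.

For $t\ge1$,
$$\varepsilon_t\le\tfrac29\left(\|z^t-w^t\|^2+\|w^t-z^{t-1}\|^2\right).$$
Take $a$ to be an equilibrium and sum over $t$. Since $2/9<1/4$, both $\sum\delta_t$ and $\sum\varepsilon_t$ are finite. ∎

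*Proof of Theorem 1.2.* Let $a$ be a cluster point of $(z^t)$. Let $v_i$ be the vertices of $\mathcal Z$, and put $q_i=(v_i-a)/2$. Call $i$ *improving* if $\langle F(a),q_i\rangle<0$.

Since $\mathcal Z$ is a polytope, $2z-a\in\mathcal Z$ for all $z\in\mathcal Z$ sufficiently near $a$. This has two consequences. First, as $w=Q(Y)$ tends to $a$,
$$\mathcal E(a,Y)=h(a)-h(w)+\langle Y,w-a\rangle\le h(a)-2h(w)+h(2w-a)\to0.\tag{14}$$
Second, if $z^t$ is near $a$, we can write $z^t-a=\sum_i\lambda_i^tq_i$ with $\lambda^t$ a probability vector. Both $z^t+q_i$ and $z^t-\lambda_i^tq_i$ then lie in $\mathcal Z$. With $C=\max h-\min h$, we obtain
$$\langle\widehat Y^t,q_i\rangle\le C,\qquad\langle\widehat Y^t,q_i\rangle\ge-k_{q_i}(\lambda_i^t)\quad\text{if }\lambda_i^t>0.\tag{15}$$

Take $\rho>0$ small enough that (15) holds whenever $z^t\in B(a,2\rho)$. After decreasing $\rho$, there is $\gamma>0$ such that every improving $i$ satisfies
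$$\langle\widehat Y^{t+1}-\widehat Y^t,q_i\rangle=-\eta\langle2F^t-F^{t-1},q_i\rangle\ge\gamma\tag{16}$$
whenever $z^t,z^{t-1}\in B(a,2\rho)$. Define
$$\Lambda_i(j)=\sup\{\lambda\in(0,1]:k_{q_i}(\lambda)\ge\gamma j-C\},\qquad\sup\emptyset=0 .$$
Since $k_{q_i}$ is nonincreasing and integrable, $\sum_{j\ge0}\Lambda_i(j)<\infty$.

Let $t_0\to\infty$ along a subsequence with $z^{t_0}\to a$. Suppose that for each such $t_0$ there is a first later time $t_1$ with $z^{t_1}\notin B(a,\rho)$. The steps tend to zero, so the iterates stay in $B(a,2\rho)$ from time $t_0-1$ to time $t_1+n$, where $n\to\infty$ with $t_0$.

For improving $i$ and $t_0\le t<t_1$, (15) and (16) give
$$\langle\widehat Y^t,q_i\rangle\le C-\gamma(t_1+n-t),\qquad\text{hence}\qquad\lambda_i^t\le\Lambda_i(t_1+n-t).$$
Therefore $\sum_{t=t_0}^{t_1-1}\lambda_i^t\to0$. Only improving indices contribute positively to $-\langle F(a),z^t-a\rangle$. Summing (13) and using (14), we get $\mathcal E(a,Y^{t_1})\to0$. This forces $z^{t_1}\to a$, a contradiction.

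So the iterates eventually remain in $B(a,\rho)$. As $\rho$ can be arbitrarily small, $z^t\to a$. If an improving index existed, (16) would contradict the upper bound in (15). Thus $a$ is an equilibrium. ∎

## 5 Non-convergence with Barrier Regularizers

Part 1 of Theorem 1.3 follows from Theorem 1.2 and Remark 2.2, after rescaling $h$. The other two parts use the following function.

**Lemma 5.1.** *Let $c:\mathbb R\to[-2,2]$ be $C^2$, with bounded first and second derivatives. For all sufficiently large $B$, the function*
$$g(u,s)=s^3\left(B+(u-c(-\log s))^2\right),\qquad g(u,0)=0,$$
*is convex and $C^2$ on $[-1,1]\times[0,1]$. It satisfies $g_u=2s^3(u-c(-\log s))$ and $g_s=(3B+O(1))s^2$, where the implied constant depends only on $c$.*

*Proof.* Differentiation gives the stated formulas, together with $g_{uu}=2s^3$, $g_{us}=O(s^2)$ and $g_{ss}=(6B+O(1))s$. The derivatives extend continuously to $s=0$, and the Hessian is positive semidefinite for large $B$. ∎

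### 5.1 Arbitrary Barriers

*Proof of Theorem 1.3, part 2.* Let $\phi$ be the inverse of the decreasing function $-\theta'$. Since $\theta(0)=\infty$,
$$\int_{-\theta'(1)}^\infty\phi(S)\,dS=\int_0^1(\theta'(1)-\theta'(x))\,dx=\infty .$$
Starting from a large $\alpha_1$, choose $\alpha_1<\beta_1<\alpha_2<\cdots$ such that
$$\int_{\alpha_j}^{\beta_j}\phi(2S)\,dS\ge j\alpha_j,\qquad\phi(\alpha_{j+1}/2)\le\phi(2\beta_j)/e .$$
Set $c(-\log s)=2(-1)^j$ for $s\in[\phi(2\beta_j),\phi(\alpha_j/2)]$. In the variable $-\log s$, these intervals are at least one unit apart. So $c$ extends to a function as in Lemma 5.1.

For $x=(x_+,x_-,s)\in\Delta_3$, let $f=g(x_+-x_-,s)$, independently of $y$. Take $B\ge12$ large enough that $2Bs^2\le g_s\le4Bs^2$. Define
$$P_t=\eta\sum_{j<t}g_u^j,\qquad S_t=\eta\sum_{j<t}g_s^j,$$
where a superscript $j$ denotes evaluation at round $j$. Then $|P_t|\le S_t/4$. The optimality conditions for OFTRL are
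$$\theta'(x_+^t)+\widehat P_t=\theta'(x_-^t)-\widehat P_t=\theta'(s^t)+\widehat S_t.\tag{17}$$
Here the hats include the optimistic term, which is bounded.

If $S_t$ were bounded, then $s^t\to0$ and $\max(x_+^t,x_-^t)\ge1/3$ eventually. By (17), $\theta'(s^t)$ would be bounded, which is impossible. Hence $S_t\to\infty$. Equation (17) now gives $s^t\to0$, and then $|\theta'(s^t)+S_t|\le S_t/4+O(1)$. For large $t$,
$$\phi(2S_t)\le s^t\le\phi(S_t/2).$$

While $S_t\in[\alpha_j,\beta_j]$ with $j$ large, it follows that
$$(-1)^{j+1}(P_{t+1}-P_t)\ge2\eta(s^t)^3\ge\frac{\phi(2S_t)}{2B}(S_{t+1}-S_t).$$
The increments of $S_t$ tend to zero and $\phi$ is decreasing. So these signed increments sum to at least $(j\alpha_j-1)/(2B)$. On entry to the interval, $|P_t|\le(\alpha_j+1)/4$.

Thus $P_t$ is unbounded both above and below. By (17), the iterates accumulate at both $(1,0,0)$ and $(0,1,0)$. ∎

### 5.2 The Log-Barrier

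*Proof of Theorem 1.3, part 3.* Use Lemma 5.1 with $c(\sigma)=2\sin(300\sigma)$. Let
$$x=(x_+,x_-,x_1,\dots,x_M)\in\Delta_{M+2},\qquad y=(y_0,y_+,y_-)\in\Delta_3 .$$
Put $u=x_+-x_-$ and $s=\sum_{i=1}^Mx_i$, and define
$$f(x,y)=g(u,s)+y_+(u-\tfrac12)+y_-(-u-\tfrac12).$$
We choose $B$, and then $M$, as large absolute constants. The strategy with $u=s=0$ has nonpositive payoff against every $y$, so $\operatorname{Gap}(x,y)\ge|u|-1/2$. It suffices to rule out that $|u^t|\le3/4$ for all large $t$. Suppose this holds.

Define $S_t$ as before. Put $P_t=\eta\sum_{j<t}(g_u^j+y_+^j-y_-^j)$ and $\bar u_t=t^{-1}\sum_{j<t}u^j$. By symmetry $x_i^t=s^t/M$. The optimality conditions give
$$\frac1{x_+^t}-\frac1{x_-^t}=2\widehat P_t,\qquad\frac M{s^t}=\widehat S_t+\frac1{2x_+^t}+\frac1{2x_-^t},\qquad\frac1{y_\pm^t}\ge\eta t\left(\tfrac12\mp\bar u_t\right)-\eta.\tag{18}$$

If $S_t$ were bounded, then $s^t\to0$ and $x_\pm^t\ge1/9$ eventually, contradicting the second identity. Hence $S_t\to\infty$ and $s^t\to0$. For large $t$ we then have $x_\pm^t\ge1/9$, so
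$$|P_t|\le6,\qquad M/s^t=S_t+O(1).$$
Since $S_{t+1}-S_t=\eta(3B+O(1))(s^t)^2$, summing the increments of $S_t^3$ gives
$$(s^t)^3=\frac{M}{(9B+O(1))\,\eta t}\qquad\text{for all large }t.$$
The implied constant is independent of $B$, $M$ and $\eta$. Consequently, for a constant $\vartheta$,
$$c(-\log s^t)=2\sin\big(100\log t+\vartheta+O(1/B)\big).$$

Consider a late interval of rounds on which $100\log t+\vartheta$ runs from one multiple of $2\pi$ to the next. The ratio of its endpoints is below $1.07$, so $\bar u_t$ varies by less than $1/4$. Thus either $\bar u_t\le1/4$ throughout, or $\bar u_t\ge-1/4$ throughout.

In the first case, restrict to the rounds where the phase lies in $[\pi/4,3\pi/4]$ modulo $2\pi$. For large $B$ we have $c(-\log s^t)\ge1$ there. Together with (18), this gives
$$g_u^t\le-\frac{M}{20B\eta t},\qquad y_+^t\le\frac5{\eta t}.$$
The sum of $1/t$ over these rounds tends to $\pi/200>1/100$. So $P_t$ decreases by at least $(M/(20B)-5)/100$. For large $M$ this exceeds $12$, contradicting $|P_t|\le6$.

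The second case is symmetric, using $y_-$ and the phase interval $[5\pi/4,7\pi/4]$. ∎

## 6 Conclusion

Euclidean OFTRL can stay a fixed distance from equilibrium forever in a bilinear game, however small its stepsize. Polyhedral constraints restore convergence for all Hölder continuous strongly convex regularizers. Among separable regularizers on simplices, the barriers are exactly the ones that fail.

The game in Theorem 1.1 has fewer than $50{,}000$ coordinates per player and uses infinitely many walls. We have not tried to minimize the dimension, and we do not know whether the Euclidean failure can occur on semialgebraic sets. Our results also leave undecided the nonseparable regularizers on polytopes that are continuous but not admissible.
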